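# Which limit laws can an empirical Wasserstein cost have? Equal sample sizes, bounded costs, arbitrary spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a fixed finite space, the fluctuations of an empirical transport cost converge to the value of a linear program with Gaussian objective. We determine how much of this description survives on general spaces. Let $T_n$ be the transport cost between two independent samples of equal size $n$, for a cost function with values in $[0,1]$. The spaces, the distributions and the cost are arbitrary and may change with $n$. If $a_n=o(n^{2/3})$, every limit law of $a_n(T_n-b_n)$ is the law of a nondecreasing convex function of one standard normal variable. Conversely, every such law occurs, even for the 1-Wasserstein distance under the null hypothesis. The convexity extends to local alternatives with bounded scores, and it shows that in this range the Wasserstein two-sample test has monotone local power. The proof combines an exchange property of optimal matchings with a finite-sample version of Ehrhard's inequality.

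## 1 Introduction

Tests and confidence statements based on the Wasserstein distance require knowledge of its sampling distribution. For measures on a fixed finite space, Sommerfeld and Munk (2018) showed that the centered and rescaled empirical cost converges to the maximum of a Gaussian linear form over a polyhedron of dual solutions. They also pointed to an obstacle to going further. The rate of Ajtai, Komlós and Tusnády (1984) shows that already on the unit square the cost does not scale as a delta method would require.

Limit theorems have since been found in several other settings, each under its own assumptions on the geometry or on the dual solutions. Here we make no such assumptions and ask which limit laws are possible at all. For equal sample sizes and a wide range of normings, we show that general spaces produce nothing beyond the closure of the laws of maxima of finitely many jointly Gaussian variables with arbitrary means.

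**Setting.** For each $n$, let $(\mathcal X_n,\mu_n)$ and $(\mathcal Y_n,\nu_n)$ be probability spaces and let $c_n:\mathcal X_n\times\mathcal Y_n\to[0,1]$ be measurable. For independent $X_1,\dots,X_n\sim\mu_n$ and $Y_1,\dots,Y_n\sim\nu_n$, put
$$
T_n=\frac1n\min_{\pi}\sum_{i=1}^n c_n(X_i,Y_{\pi(i)}),
$$
where $\pi$ ranges over permutations. If $c_n=d^p$ on a metric space of diameter at most one, then $T_n=W_p^p(\hat\mu_n,\hat\nu_n)$. The setting includes growing supports, continuous distributions and growing dimension.

Throughout, $Z$ is standard normal, with distribution function $\Phi$ and density $\varphi$. The symbol $\Rightarrow$ denotes convergence in distribution. All limit statements also hold along subsequences.

### 1.1 Overview of main results

**Distributional limits.** Suppose that $a_n(T_n-b_n)$ converges in distribution, where $0<a_n=o(n^{2/3})$ and the $b_n$ are arbitrary. Theorem 1 shows that the limit has the form
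$$
\psi(Z),\qquad \psi:\mathbb R\to\mathbb R\ \text{ convex and nondecreasing.}\tag{1}
$$
In particular, a nondegenerate limit is supported on a half-line or on the whole line. It has no atom except possibly at its left endpoint, and its right tail is no lighter than a Gaussian tail.

**All these laws occur.** By Theorem 2, each law (1) arises for $W_1$ under the null hypothesis $\mu_n=\nu_n$, on growing finite spaces. The limit laws of $\sqrt n(T_n-ET_n)$ are exactly the centered laws (1) for which $\psi$ is $2^{-1/2}$-Lipschitz.

**Inference.** Three consequences are derived in Section 3.

- In the range $a_n=o(n^{2/3})$, the local power of the two-sample test is monotone along alternatives with bounded scores.
- If the standard deviation of $T_n$ is of larger order than $n^{-2/3}$, then $T_n$ plus $1.75$ standard deviations is an asymptotic 95% upper bound for the population cost.
- At the root-$n$ scale, asymptotic normality is equivalent to a vanishing third moment.

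**Proof strategy.** For a convex function of a Gaussian vector, (1) follows from the inequality of Ehrhard (1983). Our data need not be close to Gaussian, since no point may be observed twice. We first show that the *expected* matching cost is nearly convex in the sampling distributions. We then turn this into an inequality for the distribution function, by integrating out one observation at a time and following the top eigenvalue of a Hessian.

### 1.2 Related work

**Empirical Wasserstein distances.** The finite-space theorem was extended to countable spaces by Tameling, Sommerfeld and Munk (2019), and to Donsker classes of potentials by Hundrieser, Klatt, Munk and Staudt (2024). For the real line see del Barrio, Giné and Matrán (1999) and del Barrio, Giné and Utzet (2005). Del Barrio and Loubes (2019) obtained normal limits around $ET_n$ in any fixed dimension when the potentials are unique. These results identify the limit in particular models, whereas ours describes the set of all limits. For separation rates of the Wasserstein permutation test see Maillard and Saumard (2026).

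**Ehrhard's inequality.** Borell (2003) proved this inequality by a parabolic maximum principle, which is a continuous relative of our induction. Bobkov (2008) discusses the resulting description of Gaussian suprema and its failure for Bernoulli processes. Paouris and Valettas (2018) used the inequality to bound lower tails in terms of the variance, and Section 3.2 follows their idea. Skewness under convex transformations goes back to van Zwet (1964).

**Discrete convexity.** Lemma 1 below is a known property of M-convex functions (Murota, 2003; Hirai and Murota, 2004). Dughmi, Roughgarden and Yan (2011) used the corresponding property of matroid ranks to obtain concave expectations. Our induction is modeled on the trickle-down argument of Oppenheim (2018), which also underlies work on log-concave polynomials (Anari et al., 2019; see also Brändén and Huh, 2020). The new steps are the two-sample estimate of Lemma 2 and the nonlinear induction of Theorem 3, in which $\Phi^{-1}$ takes the place of the logarithm.

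**Organization of the paper.** Section 2 contains the main theorems, Section 3 the applications and Section 4 the limitations. The finite-sample estimates are proved in the Appendix.

## 2 Distributional limits

### 2.1 Main result

Let $h_n$ and $g_n$ be functions bounded by one, with mean zero under $\mu_n$ and $\nu_n$ respectively. For $\theta\in\mathbb R$ and large $n$, let $P_\theta$ denote sampling from
$$
\mu_{n,\theta}=(1+\theta h_n/\sqrt n)\,\mu_n,\qquad \nu_{n,\theta}=(1+\theta g_n/\sqrt n)\,\nu_n .
$$

**Theorem 1.** *Let $0\le c_n\le1$, $0<a_n=o(n^{2/3})$ and $b_n\in\mathbb R$.*

*a) **(Limit laws)** If $a_n(T_n-b_n)$ converges in distribution, its limit is the law of $\psi(Z)$ for a convex nondecreasing $\psi:\mathbb R\to\mathbb R$.*

*b) **(Local alternatives)** Suppose that for each $\theta$ in an interval $\Theta$, the law of $a_n(T_n-b_n)$ under $P_\theta$ converges to a law with distribution function $H_\theta$. Then*
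$$
\psi(\theta,z)=\inf\{t:H_\theta(t)\ge\Phi(z)\}
$$
*is jointly convex on $\Theta\times\mathbb R$.*

Part a) is the case $\Theta=\{0\}$ of part b). The next theorem shows that a) cannot be improved.

**Theorem 2.**

*a) **(Root-$n$ scale)** For $0\le c_n\le1$, the sequence $\sqrt n(T_n-ET_n)$ is tight. Its possible limit laws are exactly the laws of $\psi(Z)$ with $\psi$ convex, nondecreasing and $2^{-1/2}$-Lipschitz, and $E\psi(Z)=0$.*

*b) **(Null hypothesis)** For every convex nondecreasing $\psi:\mathbb R\to\mathbb R$ there are finite metric spaces of diameter at most one, measures $\mu_n=\nu_n$, and constants $a_n=o(n^{2/3})$ and $b_n$, such that $a_n(W_1(\hat\mu_n,\hat\nu_n)-b_n)\Rightarrow\psi(Z)$.*

Unbounded costs and faster normings are covered when the empirical dual solutions are small enough.

**Corollary 1.** *Let $c_n$ be finite and nonnegative. Suppose that, with probability tending to one, the assignment problem has an optimal dual solution $(u_i,v_j)$ with $\max_{i,j}(u_i+v_j)\le\delta_n$, where $\delta_n>0$ is deterministic. Then Theorem 1 a) holds whenever $a_n\delta_n=o(n^{2/3})$.*

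*Proof.* On this event the dual solution is feasible for $\min(c_n,\delta_n)$, so truncating the cost does not change $T_n$. Apply Theorem 1 to $\min(c_n/\delta_n,1)$. ∎

**Remark 1.** Convexity of the cost in the empirical measures does not by itself imply Theorem 1. Let $f$ be any symmetric function of $n$ distinct points that changes by at most one when a point is replaced. Then
$$
f(x)=\sup_{x'}\Big\{f(x')-n+\sum_i 1\big\{x_i\in\{x_1',\dots,x_n'\}\big\}\Big\},
$$
so $f$ is the restriction of a convex function of the empirical measure. For uniform observations on $[0,1]$, an example is $f=-|\#\{i:X_i\le1/2\}-n/2|$. Here $f/\sqrt n\Rightarrow-|Z|/2$, which is not of the form (1).

### 2.2 Convexity of the expected cost

In this subsection and the next, $\mathcal X$ and $\mathcal Y$ are finite, $\mu$ and $\nu$ have full support, and the index $n$ is dropped. No constant depends on the sizes of the spaces.

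Consider the complete directed graph on the disjoint union $V=\mathcal X\sqcup\mathcal Y$. An arc from $x\in\mathcal X$ to $y\in\mathcal Y$ has length $c(x,y)$, and every other arc has length one. For $z\in\mathbb Z^V$ with sum zero, let $M(z)$ be the least cost of a nonnegative flow with net outflow $z$. Write $e_a$ for the unit vectors. Every path with two or more arcs has length at least one, so
$$
S:=nT_n=M\Big(\sum_ie_{X_i}-\sum_je_{Y_j}\Big).
$$
Since no arc is longer than one,
$$
|M(z+e_a-e_b)-M(z)|\le1. \tag{2}
$$

**Lemma 1.** *If $z\in\mathbb Z^V$ has sum $-2$ and $w\in\mathbb R^V$ has sum zero, then*
$$
\sum_{a,b}w_aw_b\,M(z+e_a+e_b)\ge0 .
$$

Adding $e_x$ inserts a point into the first sample, while adding $e_y$ *deletes* a point from the second. The next lemma converts deletions into insertions, at a small price. Write $L_0^2$ for functions of mean zero. For $h\in L^2_0(\mu)$ and $g\in L_0^2(\nu)$, set
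$$
L=h(X_1)h(X_2)+2h(X_1)g(Y_1)+g(Y_1)g(Y_2). \tag{3}
$$

**Lemma 2.** *Let $z\in\mathbb Z^V$ have sum zero, let $k\ge4$, and put $S_k=M(z+\sum_{i\le k}e_{X_i}-\sum_{j\le k}e_{Y_j})$. With a universal constant $C$,*
$$
E[LS_k]\ge-\frac Ck\big(\|h\|^2+\|g\|^2\big).
$$

### 2.3 A finite-sample Ehrhard inequality

Let $I_0=\varphi\circ\Phi^{-1}$. For a smooth function $F$ with values in $(0,1)$, concavity of $\Phi^{-1}(F)$ means that $F''\le (I_0'/I_0)(F)\,F'^2$. We perturb $I_0$ to make room for discrete steps.

Fix $\varepsilon\in(0,1/4)$ and put $p_0=1-2\varepsilon$. On $[0,p_0]$ define
$$
I(p)=I_0(p+\varepsilon)-\frac{I_0(\varepsilon)}{1-\varepsilon}(1-\varepsilon-p),
$$
and let $\kappa=I'/I$ on $(0,p_0]$. From now on, $C$ may depend on $\varepsilon$.

**Lemma 3.** *The function $I(p)/p$ extends to a smooth positive function on $[0,p_0]$. There is a constant $C$ such that, whenever $a,b\in(0,p_0]$ and $\Delta=b-a$ satisfies $|\Delta|\le a/C$,*
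$$
\kappa(b)\big(1+\kappa(a)\Delta\big)^2\le\kappa(a)+\big(\kappa'(a)+2\kappa(a)^2\big)\Delta-\frac{\Delta^2}{Ca^2},\tag{4}
$$
$$
\big|\kappa(b)\big(1+\kappa(a)\Delta\big)-\kappa(a)\big|\le\frac{C|\Delta|}a.\tag{5}
$$

Let $G$ solve $G'=I(G)(p_0-G)$ with $G(0)=p_0/2$. It increases from $0$ to $p_0$ and will serve as a smoothed indicator. Differentiating the equation gives
$$
G''\le\kappa(G)G'^2,\qquad |G^{(j)}|\le CG\quad(j=1,2,3).\tag{6}
$$

Given $\sigma>0$, put $k=\lceil\sigma^2\rceil$ and $m=n-k$. Let $\tilde S$ be $S$ with the last $k$ observations of each sample integrated out under $\mu$ and $\nu$. Let the remaining observations have laws $\mu'$ and $\nu'$, whose densities with respect to $\mu$ and $\nu$ lie in $[1/2,2]$.

A *state* $\omega$ specifies the values of some of these remaining observations. Define
$$
F_\omega(s)=E\Big[G\Big(\frac{s-\tilde S}{\sigma}\Big)\,\Big|\,\omega\Big].
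$$
Write $\omega x$ for the state in which one further $X$-observation is set to $x$, and similarly $\omega y$. For $v=(\tau,h,g)\in\mathbb R\times L_0^2(\mu')\times L_0^2(\nu')$, put $\|v\|^2=\tau^2+\|h\|^2+\|g\|^2$ and
$$
D_vF_\omega=\tau\,\partial_sF_\omega+\sum_x\mu'(x)h(x)F_{\omega x}+\sum_y\nu'(y)g(y)F_{\omega y}.
$$

These operators commute, because $\tilde S$ is symmetric in each sample. They can be applied twice at any state that leaves two observations of each sample free. At such a state, (2) and (6) give, for $\sigma\ge1$ and $\|v\|\le1$,
$$
|F_{\omega x}-F_\omega|+|F_{\omega y}-F_\omega|+|D_vF_\omega|+|D_v^2F_\omega|\le CF_\omega/\sigma. \tag{7}
$$

**Theorem 3.** *There is a constant $C$, depending only on $\varepsilon$, with the following property. If $\sigma^3\ge Cn$ and $m\ge2$, then $F=F_\emptyset$ satisfies, for all $s$ and $v$,*
$$
D_v^2F-\kappa(F)(D_vF)^2\le C\sigma^{-3}F\,\|v\|^2 .
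$$

### 2.4 Proof of Theorem 1

**Reduction to finite spaces.** Choose finite partitions of $\mathcal X_n$ and $\mathcal Y_n$ such that $c_n$ is within $n^{-3}$, in $L^1(\mu_n\otimes\nu_n)$, of its averages over products of cells. Replacing $c_n$ by these averages changes $S$ by $O(1/n)$ in $P_\theta$-mean. The laws of the cell labels have the same form as before, with $h_n$ and $g_n$ replaced by their cell averages. After discarding null cells, we are in the setting of Section 2.2.

**Choice of scales.** Put $\rho=n/a_n$, so that $\rho/n^{1/3}\to\infty$. By (2), $\operatorname{Var}_\theta S\le n$ and $|E_\theta S-E_0S|\le2|\theta|\sqrt n$. If $\rho/\sqrt n$ is unbounded, all $H_\theta$ are therefore the same point mass, and there is nothing to prove.

Otherwise let $\sigma=(\rho n^{1/3})^{1/2}$. Then $n/\sigma^3\to0$, $\sigma/\rho\to0$ and $k=o(n)$. Fix $\varepsilon$ and set
$$
F_n(\theta,t)=E_\theta\, G\Big(\frac{nb_n+\rho t-\tilde S}\sigma\Big).
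$$
Applying (2) to the last $k$ observations gives
$$
E_\theta|S-\tilde S|\le\sqrt k+2|\theta|k/\sqrt n=o(\rho).
$$
Consequently
$$
p_0H_\theta(t-)\le\liminf F_n(\theta,t)\le\limsup F_n(\theta,t)\le p_0H_\theta(t).\tag{8}
$$

**Approximate concavity.** Let $(\theta,t)$ move along a fixed segment with velocity $(\alpha,\beta)$. At a point of the segment, take $\mu'=\mu_{n,\theta}$ and $\nu'=\nu_{n,\theta}$. Define $h,g$ by $h\mu'=h_n\mu_n$ and $g\nu'=g_n\nu_n$. Differentiating the product measures gives
$$
\dot F_n=D_vF,\qquad \ddot F_n=D_v^2F-\alpha^2\frac mn\big(D_{(0,h,0)}^2+D_{(0,0,g)}^2\big)F,
$$
where $v=(\beta\rho,\ \alpha mn^{-1/2}h,\ \alpha mn^{-1/2}g)$. Note that $\|v\|^2=O(n)$.

Let $U(p)=\int_{1/2}^p dq/I(q)$. By Theorem 3, (7) and $I(p)\ge p/C$, uniformly on the segment,
$$
\frac{d^2}{du^2}U(F_n)=\frac{\ddot F_n-\kappa(F_n)\dot F_n^2}{I(F_n)}\le O\Big(\frac n{\sigma^3}+\frac1\sigma\Big)=o(1),\tag{9}
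$$
where $u$ parametrizes the segment.

**Passage to the limit.** Take $(\theta_i,z_i)\in\Theta\times\mathbb R$ and $t_i>\psi(\theta_i,z_i)$ for $i=1,2$. Let $(\theta,z,t)$ be the convex combination of the two triples with weights $\lambda$ and $1-\lambda$. By (8) and (9),
$$
U\big(p_0H_\theta(t)\big)\ge\lambda U\big(p_0\Phi(z_1)\big)+(1-\lambda)U\big(p_0\Phi(z_2)\big).
$$
In particular $H_\theta(t)>0$, since $U(0+)=-\infty$.

As $\varepsilon\to0$, $I\to I_0$ locally uniformly on $(0,1)$. Hence $U(p_0p)\to\Phi^{-1}(p)$ for $0<p<1$. It follows that $H_\theta(t)\ge\Phi(z)$, that is, $\psi(\theta,z)\le t$. Letting $t_i\downarrow\psi(\theta_i,z_i)$ proves convexity. ∎

### 2.5 Explicit limiting distributions: proof of Theorem 2

**a)** By (2) and the bounded differences inequality (McDiarmid, 1989),
$$
P(\sqrt n\,|T_n-ET_n|>t)\le2e^{-t^2}.\tag{10}
$$
This gives tightness, and convergence of all moments along weakly convergent subsequences. By Theorem 1, each limit is a centered law of the form (1). By (10), $\limsup_{z\to\infty}\psi(z)/z\le2^{-1/2}$. For a convex nondecreasing function, this bounds the Lipschitz constant.

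For the converse, take points $0=y_0<\dots<y_r=1$ on the line and numbers $t_1\le\dots\le t_r$. Let $\mu_n$ be uniform on $\{0,1\}$. Let $\nu_n$ be supported on the $y_j$, with $\nu_n([0,y_{j-1}])=1/2+t_j/\sqrt n$. On the line, $W_1$ is the $L^1$ distance between distribution functions, so
$$
\sqrt n\,W_1(\hat\mu_n,\hat\nu_n)\Rightarrow\sum_{j=1}^r(y_j-y_{j-1})\,\big|Z/\sqrt2-t_j\big| .
$$
Up to additive constants, these functions of $Z$ approximate every convex $2^{-1/2}$-Lipschitz function locally uniformly. A diagonal argument finishes the proof.

**b)** Fix $N$, numbers $0=s_1\le\dots\le s_r\le1$, and $\beta_1,\dots,\beta_r>0$. Take the space $A\sqcup B_1\sqcup\dots\sqcup B_r$ with $|A|=N$ and $|B_j|=n^2$. Points of $A$ are at distance $(1+s_j)/2$ from points of $B_j$. All other nonzero distances equal one. Since all nonzero distances lie in $[1/2,1]$, this is a metric.

Let $\mu_n=\nu_n$ spread mass $\beta_j/\sqrt n$ uniformly on $B_j$, and the rest uniformly on $A$. Each sample has $\beta_j\sqrt n+o_P(\sqrt n)$ points in $B_j$. With probability tending to one, no two of these points coincide.

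Cancel the points common to both samples. Each sample then retains $\sqrt n\,(V_{n,N}+o_P(1))$ points in $A$, where
$$
V_{n,N}\Rightarrow V_N=(2N)^{-1/2}\sum_{i=1}^N|Z_i-\bar Z|
$$
and the $Z_i$ are independent standard normals. Matching a point of $A$ with a point of $B_j$ saves $(1-s_j)/2$ relative to cost one, and this can be done in both directions. Hence $\sqrt nW_1\Rightarrow\chi(V_N)$, where
$$
\chi(t)=t+\sum_j\beta_j-\max\Big\{\sum_j(1-s_j)x_j:\ 0\le x_j\le\beta_j,\ \sum_jx_j\le t\Big\}.
$$
The function $\chi$ has slopes $s_1,\dots,s_r$ on consecutive intervals of lengths $\beta_1,\dots,\beta_r$, and slope one afterwards.

By the central limit theorem for the mean absolute deviation, $V_N-EV_N$ has a nondegenerate normal limit as $N\to\infty$. Take $\beta_1=EV_N+\text{const}$. Up to location and scale, we then obtain $\psi(Z)$ for every convex piecewise linear $\psi$ that is constant near $-\infty$. These functions approximate every convex nondecreasing function pointwise. A diagonal argument, with $a_n/\sqrt n$ growing slowly enough, gives the claim. ∎

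## 3 Applications

Throughout this section, $0\le c_n\le1$.

### 3.1 Testing the null: monotone local power

**Corollary 2.** *Let $c_n$ be symmetric, $\mu_n=\nu_n$ and $g_n=-h_n$. Suppose that $\xi_n=a_n(T_n-b_n)$ converges in distribution under $P_0$, with $0<a_n=o(n^{2/3})$. If $t$ is a continuity point of the limit and $|\theta|\le|\theta'|$, then*
$$
\liminf_{n\to\infty}\big[P_{\theta'}(\xi_n>t)-P_\theta(\xi_n>t)\big]\ge0 .
$$

Taking $\theta=0$ shows that the test which rejects for $\xi_n>t$ is asymptotically unbiased against these alternatives.

*Proof.* Every subsequence has a further subsequence along which $\|h_n\|$ converges and $\xi_n$ converges jointly with the normalized score. The scores are bounded, so the model is locally asymptotically normal along it. By Le Cam's third lemma, $H_\theta$ then exists for all $\theta$ and has no atom at $t$.

Exchanging the two samples shows that $H_\theta=H_{-\theta}$. By Theorem 1 b), each quantile is an even convex function of $\theta$. It is therefore nondecreasing in $|\theta|$. ∎

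### 3.2 A universal upper confidence bound

For $0<\alpha<1/2$, let $z=\Phi^{-1}(1-\alpha)$ and
$$
K_\alpha=\frac{E(Z+z)_+}{\operatorname{sd}\,(Z+z)_+}.
$$
For example, $K_{0.05}\approx1.741$. The normal quantile is $1.645$, while Cantelli's inequality would require $4.36$.

**Corollary 3.** *If $n^{2/3}\operatorname{sd}(T_n)\to\infty$ and $K>K_\alpha$, then*
$$
\liminf_{n\to\infty}P\big(ET_n\le T_n+K\operatorname{sd}(T_n)\big)\ge1-\alpha .
$$
*No constant smaller than $K_\alpha$ has this property.*

The expected empirical plan is a coupling of $\mu_n$ and $\nu_n$. So the population cost is at most $ET_n$ and is covered as well. Any upper bound may be substituted for $\operatorname{sd}(T_n)$.

*Proof.* By Theorem 1, a subsequential limit of the standardized cost has the form $\psi(Z)$, with mean zero and variance at most one. It suffices to show that $\psi(-z)\ge-K_\alpha$.

Put $\chi=(\psi-\psi(-z))_+$. Then $-\psi(-z)\le E\chi(Z)$ and $\operatorname{sd}\chi(Z)\le1$. Choose $\chi_0(x)=\lambda(x+z)_+$ with $E\chi_0(Z)=E\chi(Z)$.

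By convexity, $\chi-\chi_0$ changes sign at most once, from negative to positive. Also $\chi+\chi_0$ is nondecreasing. Hence $E\chi(Z)^2\ge E\chi_0(Z)^2$, and
$$
E\chi(Z)=K_\alpha\operatorname{sd}\chi_0(Z)\le K_\alpha .
$$
Sharpness follows from Theorem 2 a), applied to a centered multiple of $(x+z)_+$. ∎

### 3.3 A third-moment criterion for normality

**Corollary 4.** *Let $\xi_n=\sqrt n(T_n-ET_n)$. Then $\liminf E\xi_n^3\ge0$. If $E\xi_n^2\to v$, then $\xi_n\Rightarrow N(0,v)$ if and only if $E\xi_n^3\to0$.*

*Proof.* By (10) and Theorem 2 a), it suffices to show that a centered limit satisfies $E\psi(Z)^3\ge0$, with equality only for linear $\psi$.

Let $e$ and $o$ be the even and odd parts of $\psi$. On $[0,\infty)$, both $e$ and $o-e$ are nondecreasing. Since $Ee(|Z|)=0$, the function $e$ has a zero $z_0\ge0$. For $0\le z<z_0$ we have $|e(z)|\le o(z_0)-o(z)$, and so $e(z)^2+3o(z)^2\le3o(z_0)^2$. Evaluating $e$ and $o$ at $|Z|$, we get
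$$
E\psi(Z)^3=E\big[e\,\big(e^2+3o^2-3o(z_0)^2\big)\big]\ge E(e_+)^3 .
$$
The right side vanishes only if $e\equiv0$. In that case $\psi$ is odd and convex, hence linear. ∎

## 4 Discussion

**The range of normings.** Some restriction on $a_n$ is necessary. On $\{0,1\}$, let $\mu_n(\{1\})=1/n$ and let $\nu_n$ be the point mass at $0$. Then $nW_1$ has a Poisson limit, which is not of the form (1). We do not know whether $a_n=o(n)$ suffices in general.

**Unequal sample sizes.** Lemma 1 exchanges one unit of mass and uses that all atoms have equal weight. The proof does not cover unequal sample sizes, or the one-sample problem with a general reference measure.

**Existence and estimation.** Theorem 1 does not assert that a limit exists, and it does not identify $\psi$ in a given model. It does provide a shape constraint, which could be imposed on resampling estimates of the limiting quantile function.

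## References

Ajtai, M., Komlós, J. and Tusnády, G. (1984). On optimal matchings. *Combinatorica* 4, 259–264.

Anari, N., Liu, K., Oveis Gharan, S. and Vinzant, C. (2019). Log-concave polynomials II: high-dimensional walks and an FPRAS for counting bases of a matroid. *Proc. 51st ACM STOC*.

Bobkov, S. G. (2008). A note on the distributions of the maximum of linear Bernoulli processes. *Electron. Commun. Probab.* 13, 266–271.

Borell, C. (2003). The Ehrhard inequality. *C. R. Math. Acad. Sci. Paris* 337, 663–666.

Brändén, P. and Huh, J. (2020). Lorentzian polynomials. *Ann. of Math.* 192, 821–891.

del Barrio, E., Giné, E. and Matrán, C. (1999). Central limit theorems for the Wasserstein distance between the empirical and the true distributions. *Ann. Probab.* 27, 1009–1071.

del Barrio, E., Giné, E. and Utzet, F. (2005). Asymptotics for $L_2$ functionals of the empirical quantile process, with applications to tests of fit based on weighted Wasserstein distances. *Bernoulli* 11, 131–189.

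del Barrio, E. and Loubes, J.-M. (2019). Central limit theorems for empirical transportation cost in general dimension. *Ann. Probab.* 47, 926–951.

Dughmi, S., Roughgarden, T. and Yan, Q. (2011). From convex optimization to randomized mechanisms: toward optimal combinatorial auctions. *Proc. 43rd ACM STOC*.

Ehrhard, A. (1983). Symétrisation dans l'espace de Gauss. *Math. Scand.* 53, 281–301.

Hirai, H. and Murota, K. (2004). M-convex functions and tree metrics. *Japan J. Indust. Appl. Math.* 21, 391–403.

Hundrieser, S., Klatt, M., Munk, A. and Staudt, T. (2024). A unifying approach to distributional limits for empirical optimal transport. *Bernoulli* 30, 2846–2877.

Maillard, G. and Saumard, A. (2026). Concentration of the bootstrap empirical process, with applications to statistical inference. arXiv:2603.29415.

McDiarmid, C. (1989). On the method of bounded differences. In *Surveys in Combinatorics*, 148–188. Cambridge University Press.

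Murota, K. (2003). *Discrete Convex Analysis*. SIAM.

Oppenheim, I. (2018). Local spectral expansion approach to high dimensional expanders, Part I: descent of spectral gaps. *Discrete Comput. Geom.* 59, 293–330.

Paouris, G. and Valettas, P. (2018). A Gaussian small deviation inequality for convex functions. *Ann. Probab.* 46, 1441–1454.

Sommerfeld, M. and Munk, A. (2018). Inference for empirical Wasserstein distances on finite spaces. *J. R. Stat. Soc. B* 80, 219–238.

Tameling, C., Sommerfeld, M. and Munk, A. (2019). Empirical optimal transport on countable metric spaces: distributional limits and statistical applications. *Ann. Appl. Probab.* 29, 2744–2781.

van Zwet, W. R. (1964). *Convex Transformations of Random Variables*. Mathematisch Centrum, Amsterdam.

## Appendix A: Proofs

We use a standard fact about Hoeffding decompositions. Let $W$ be a function of independent variables that is symmetric in $k\ge2$ i.i.d. variables $X_i$, and also in $k$ i.i.d. variables $Y_j$. Let $B$ consist of at most two of the $X_i$ and at most two of the $Y_j$, with $B\neq\emptyset$. The component $W_B$ has at least $k^{|B|}/C$ mutually orthogonal copies, so
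$$
\|W_B\|_2\le Ck^{-|B|/2}\operatorname{sd}(W).\tag{11}
$$

### A.1 Proof of Lemma 1

Write $A(a,b)=M(z+e_a+e_b)$. We claim that
$$
A(a,b)+A(a',b')\ge\min\{A(a',b)+A(a,b'),\ A(b',b)+A(a,a')\}.\tag{12}
$$
This is trivial if $a\in\{a',b'\}$. Otherwise, take optimal integer flows $J$ and $J'$ for the two terms on the left. The difference $J-J'$ has net outflow $e_a+e_b-e_{a'}-e_{b'}$, which is positive at $a$.

There is therefore a path from $a$ to $a'$ or to $b'$ that uses arcs with $J>J'$ forwards and arcs with $J<J'$ backwards. Subtract the signed unit flow along this path from $J$, and add it to $J'$. Both flows stay nonnegative and their total cost is unchanged. This proves (12).

Fix $o\in V$ and put $K(a,b)=A(a,b)-A(a,o)-A(o,b)$. With $b'=o$, (12) reads
$$
K(a,b)\ge\min\{K(a,a'),K(a',b)\}.
$$
So each relation $\{K\ge t\}$ is symmetric and transitive. Its indicator matrix consists of disjoint diagonal blocks of ones and is positive semidefinite. Since $w$ has sum zero,
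$$
w^\top Aw=w^\top Kw=\int_{\min K}^\infty w^\top 1\{K\ge t\}\,w\,dt\ge0 .\qquad∎
$$

### A.2 Proof of Lemma 2

Assume $\|h\|^2+\|g\|^2=1$. Put $g_j=g(Y_j)$ and $\tilde g_j=g_j-k^{-1}\sum_{l\le k}g_l$. Apply Lemma 1 to
$$
z'=z+\sum_{i\le k-2}e_{X_i}-\sum_{j\le k}e_{Y_j},\qquad w=\sum_x\mu(x)h(x)e_x-\frac1k\sum_{j\le k}\tilde g_je_{Y_j}.
$$
Taking expectations and using exchangeability,
$$
\begin{aligned}
0\le{}& E[h(X_1)h(X_2)S_k]-2E[h(X_1)\tilde g_kS_{k-1}]\\
&+\frac{k-1}kE[\tilde g_k\tilde g_{k-1}S_{k-2}]+\frac1kE[\tilde g_k^2\,M(z'+2e_{Y_k})].
\end{aligned}\tag{13}
$$

The variable $g_k$ is centered and independent of $(X_1,S_{k-1})$. So the second term, including its sign, equals
$$
2\,\frac{k-1}k\,E[h(X_1)g_1S_{k-1}].
$$

By (2), we may replace $M(z'+2e_{Y_k})$ by $S_{k-2}$ in the last term, with error $O(1/k)$. Let $B=\sum_{j\le k-2}g_j$. Conditionally on $Y_1,\dots,Y_{k-2}$, the means of $\tilde g_k\tilde g_{k-1}$ and $\tilde g_k^2$ are, respectively,
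$$
\frac{B^2-2(k-1)\|g\|^2}{k^2}\qquad\text{and}\qquad\frac{B^2+((k-1)^2+1)\|g\|^2}{k^2}.
$$
Up to $O(1/k)$, the second line of (13) is therefore
$$
\frac{E[(B^2-(k-2)\|g\|^2)S_{k-2}]}{k^2}
=\frac{(k-2)(k-3)}{k^2}E[g_1g_2S_{k-2}]+\frac{k-2}{k^2}E[(g_1^2-\|g\|^2)S_{k-2}].
$$
The last expectation is $O(1)$, because $E[S_{k-2}\mid Y_1]$ has oscillation at most one.

By (2), the expectations $E[h(X_1)g_1S_{k-1}]$ and $E[g_1g_2S_{k-2}]$ are also $O(1)$. Replacing their factors $1+O(1/k)$ by one thus costs $O(1/k)$.

Finally, $S_k-S_{k-1}$ and $S_k-S_{k-2}$ are bounded by two and symmetric in the first $k-2$ observations of each sample. By (11), replacing $S_{k-1}$ and $S_{k-2}$ by $S_k$ costs $O(1/k)$ as well. So (13) becomes $0\le E[LS_k]+O(1/k)$. ∎

### A.3 Proof of Lemma 3

Let $R(q)=(1-q)/I_0(q)$. This is Mills' ratio evaluated at $\Phi^{-1}(q)$, so $R'<0$. Using $I_0I_0''=-1$, we find
$$
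I(p)=I_0(p+\varepsilon)\Big(1-\frac{R(p+\varepsilon)}{R(\varepsilon)}\Big),\qquad I(p)I''(p)=-1+\frac{R(p+\varepsilon)}{R(\varepsilon)} .
$$
Hence $I(0)=0<I'(0)$ and $I>0$ on $(0,p_0]$. Moreover $(II'')'\le-1/C$ on $[0,p_0]$. It follows that $I(p)/p$ is smooth and positive, and that $r(p)=\kappa(p)-1/p$ is smooth on $[0,p_0]$.

Fix $a$, and let $\eta(b)$ denote the left side of (4). Then
$$
\eta(a)=\kappa(a),\qquad \eta'(a)=(\kappa'+2\kappa^2)(a),\qquad
\eta''(a)=(\kappa''+4\kappa\kappa'+2\kappa^3)(a)=\frac{(II'')'(a)}{I(a)^2}.
$$
So $a^2\eta''(a)\le-1/C$. Since $1+\kappa(a)\Delta=b/a+r(a)\Delta$, we also have
$$
a^2\eta(b)=b+2ar(a)\Delta+\frac{a^2r(a)^2\Delta^2}b+r(b)\big(b+ar(a)\Delta\big)^2 .
$$
The third derivative of this expression in $b$ is bounded, uniformly in $a$, for $|\Delta|\le a/2$. Taylor's formula gives (4).

For (5), the expression inside the absolute value equals
$$
\frac{r(a)\Delta}b+\frac{r(b)\Delta}a+r(b)-r(a)+r(a)r(b)\Delta ,
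$$
which is $O(|\Delta|/a)$. ∎

### A.4 Proof of Theorem 3

Fix $s$. Consider the states that specify at most $m-2$ observations of each sample. At such a state, define the quadratic form
$$
Q_\omega(v)=D_v^2F_\omega-\kappa(F_\omega)(D_vF_\omega)^2 .
$$
Let $\gamma_\omega$ be the positive part of the largest eigenvalue of $Q_\omega/F_\omega$. We must show that $\gamma_\emptyset\le C\sigma^{-3}$. Since $|\kappa(p)|\le C/p$, (7) gives the crude bound
$$
\gamma_\omega\le C/\sigma.\tag{14}
$$

**Terminal states.** Suppose that $\omega$ leaves exactly two observations of each sample free, and call them $X_1,X_2,Y_1,Y_2$. Expectations are taken over these four variables, under $\mu'$ and $\nu'$.

Let $\|v\|=1$ and $R=\tilde S-E\tilde S$, so that $|R|\le4$. Put $L_1=h(X_1)+g(Y_1)$ and $r=E[L_1R]$, and define $L$ by (3). We claim that
$$
E[LR]\ge-C\sigma^{-2},\qquad E[LR^2]=2r^2+O(\sigma^{-1}).\tag{15}
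$$

Given $\omega$, the cost $S$ is a symmetric function of $k+2$ observations from each sample. Under $\mu$ and $\nu$ its variance is $O(k)$. By (11), in the Hoeffding decomposition of $\tilde S$ under $\mu$ and $\nu$:

- the components of order two have norm $O(k^{-1/2})$;
- the components of higher order have norm $O(k^{-1})$.

The same norm bounds hold under $\mu'$ and $\nu'$, since the densities are bounded.

The higher-order components contribute $O(1/k)$ to $E[LR]$. The contribution of the others depends only on the signed measures $h\mu'$ and $g\nu'$, because these have total mass zero. Apply Lemma 2 to the densities of these signed measures with respect to $\mu$ and $\nu$. This gives the first part of (15).

For the second part, let $R^0$ be the projection of $R$ onto sums of functions of one variable, under $\mu'$ and $\nu'$. Then $|R^0|\le4$ and $\|R-R^0\|_2=O(k^{-1/2})$. Expanding the square gives $E[L(R^0)^2]=2r^2$. The Cauchy–Schwarz inequality completes the proof of (15).

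Now put $t=(s-E\tilde S)/\sigma$ and $f=G(t-R/\sigma)$. By definition,
$$
D_vF_\omega=\tau E\partial_sf+E[L_1f],\qquad D_v^2F_\omega=\tau^2E\partial_s^2f+2\tau E[L_1\partial_sf]+E[Lf].
$$
Expand around $t$, using (6) and (15). With $G$ and its derivatives evaluated at $t$,
$$
F_\omega=G+O(G\sigma^{-2}),\qquad D_vF_\omega=\frac{G'}\sigma(\tau-r)+O(G\sigma^{-2}),
$$
$$
D_v^2F_\omega=\frac{G''}{\sigma^2}(\tau-r)^2-\frac{G'}\sigma E[LR]+O(G\sigma^{-3}).
$$
We have $G'\ge0$ and $|\kappa'(p)|\le C/p^2$. Hence, by (15) and then (6),
$$
Q_\omega(v)\le\frac{G''-\kappa(G)G'^2}{\sigma^2}(\tau-r)^2+CG\sigma^{-3}\le CG\sigma^{-3}.
$$
Thus $\gamma_\omega\le\gamma_0:=C\sigma^{-3}$ at every terminal state.

**Integrating out one observation.** Suppose that $\omega$ leaves at least three $X$-observations free, and that $\gamma_{\omega x}\le\gamma'$ for all $x$. The case of a $Y$-observation is identical. Abbreviate
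$$
F=F_\omega,\qquad F_x=F_{\omega x},\qquad \Delta_x=F_x-F,\qquad \gamma=\gamma_\omega,
$$
and write $E_x$ for the mean over $x\sim\mu'$. Assume $\gamma>0$, and let $v=(\tau,h,g)$ be a corresponding unit eigenvector. Put $D=D_v$. By the tower property,
$$
F=E_xF_x,\qquad DF=E_xDF_x,\qquad D^2F=E_xD^2F_x .
$$

Test the eigenvalue equation against $(0,h',0)$, for an arbitrary $h'\in L_0^2(\mu')$. This gives
$$
E_x\big[h'(x)\big(DF_x-\kappa(F)\,DF\,F_x-\gamma Fh(x)\big)\big]=0 .
$$
So the expression in parentheses does not depend on $x$. Taking its mean identifies the constant, and we obtain
$$
DF_x=DF\,\big(1+\kappa(F)\Delta_x\big)+\gamma Fh(x).\tag{16}
$$

The assumption on the states $\omega x$ gives
$$
\gamma F=E_xD^2F_x-\kappa(F)(DF)^2\le\gamma'F+E_x[\kappa(F_x)(DF_x)^2]-\kappa(F)(DF)^2 .
$$
Substitute (16) and expand the square. For large $\sigma$, (7) allows us to use Lemma 3 with $a=F$ and $b=F_x$. Put $\zeta=|DF|\,(E_x\Delta_x^2)^{1/2}/F$. The three resulting terms are bounded as follows.

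- By (4) and $E_x\Delta_x=0$, the term containing $(DF)^2$ is at most $\kappa(F)(DF)^2-\zeta^2/C$.
- By (5) and $E_xh(x)=0$, the cross term is at most $C\gamma F\zeta$.
- The remaining term, $\gamma^2F^2E_x[\kappa(F_x)h(x)^2]$, is at most $C\gamma^2F$.

Maximizing over $\zeta$ and using $F\le1$, we arrive at
$$
\gamma\le\gamma'+C_1\gamma^2,
$$
where $C_1$ depends only on $\varepsilon$. By (14), $C_1\gamma\le1/2$ for large $\sigma$. Hence $\gamma\le2\gamma'$, and therefore
$$
\gamma\le\gamma'+4C_1\gamma'^2 .\tag{17}
$$

**Conclusion.** The empty state is reached from the terminal states in fewer than $2n$ steps. As long as the bound on $\gamma_\omega$ is at most $2\gamma_0$, each application of (17) raises it by at most $16C_1\gamma_0^2$. If the constant in the hypothesis $\sigma^3\ge Cn$ is large enough, then $32C_1n\gamma_0\le1$, and the total increase is at most $\gamma_0$. Hence $\gamma_\emptyset\le2\gamma_0$. ∎
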